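\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\1{\mathbf{1}}
\def\bm{\mathbf{m}}
\def\be{\mathbf{e}}
\def\eps{\varepsilon}

\begin{document}

\title{Recovering a multichoice game\\ from its local interaction indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interaction index of Ridaoui, Grabisch and Labreuche for a multichoice game
on $\{0,\ldots,k\}^n$ is a sum of classical Shapley interaction indices, one for
each unit cell of the grid. We study how much of the game is determined by all
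these local indices, for $n\geq 2$. The games whose local importance indices all
vanish form a space whose dimension is the number of permutations of $n$ elements
with between $1$ and $k$ descents, that is, $n!-1$ when $k\geq n-1$. For groups of
at most $t$ criteria, we construct two distinct $\{0,1\}$-valued $k$-ary
capacities with the same local indices whenever $n\geq(k+1)(t+1)$. Conversely,
these indices determine every game if $t\geq2$ and $n\leq kt$.
\end{abstract}

\section{Introduction}

In MultiCriteria Decision Analysis (MCDA), a numerical model is commonly
explained by giving the importance of each criterion and the interaction within
small groups of criteria. Such an explanation is of limited use if different
models receive the same one. It is therefore natural to ask how large the groups
must be before the explanation identifies the model.

When each of $n\geq2$ attributes takes its values in $\{0,\ldots,k\}$, the model
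is a multichoice game \citep{hsra93}. \citet{rigrla18} have axiomatized an
interaction index for these games (see also \citealp{rigrla20}). They have shown
that it is the sum, over the $k^n$ unit cells of the grid, of the classical
interaction indices of the games induced on the cells. We call the terms of this
sum the \emph{local} indices. Summing discards information, and there are many
ways to refine the index: one may weight the cells, take absolute values, or
simply report every term.

Our purpose is to find the limit of all such refinements. We obtain three
results.
\begin{itemize}
\item The local importance indices never determine the game, although for large
$k$ they outnumber the values of the game by a factor close to $n$. The number of
dimensions they miss is exactly the number of permutations of $n$ elements with
between $1$ and $k$ descents. From $k=n-1$ on, it stays equal to $n!-1$
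(Theorem~\ref{th:euler}).
\item If $n\geq(k+1)(t+1)$, two distinct monotone $\{0,1\}$-valued models have the
same local indices for all groups of at most $t$ criteria. No function of these
indices, linear or not, can separate them (Theorem~\ref{th:lower}).
\item If $t\geq2$ and $n\leq kt$, the local indices of the groups of at most $t$
criteria determine every game (Theorem~\ref{th:upper}).
\end{itemize}
Thus the least order $\tau(n,k)$ of interaction which identifies all models
satisfies
\begin{equation}\label{eq:tau}
\max\Big(2,\Big\lfloor\frac{n}{k+1}\Big\rfloor\Big)\leq\tau(n,k)\leq
\max\Big(2,\Big\lceil\frac{n}{k}\Big\rceil\Big).
\end{equation}
The ratio of the two bounds tends to $1$ when $k$ and $n/k$ both tend to
infinity. For $k,t\geq2$, we do not settle the range $kt<n<(k+1)(t+1)$.

Section~\ref{sec:pre} fixes the notation and states the algebraic facts we use,
and Section~\ref{sec:prev} reviews earlier work. Importance indices are treated
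in Section~\ref{sec:imp}. Section~\ref{sec:low} gives the lower bound on the
order of interaction, and Section~\ref{sec:up} the upper bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Local indices}

Let $N=\{1,\ldots,n\}$ with $n\geq2$, let $k\geq1$, and put $L=\{0,\ldots,k\}^N$.
We drop the braces around singletons and pairs, and write $1_A$ for the indicator
vector of $A$. A \emph{multichoice game} is a function $v:L\to\mathbb{R}$ with
$v(0_N)=0$, and $\cG(L)$ is the space of these games. A \emph{$k$-ary capacity} is
a nondecreasing game with $v(k_N)=1$. Derivatives are given by
$\Delta_Tv(x)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}v(x+1_A)$.

A \emph{cell} is a point $x\in\{0,\ldots,k-1\}^N$. It carries the classical game
$\mu_x(A)=v(x+1_A)-v(x)$. The \emph{local index} of a nonempty $T\subseteq N$ at
$x$ is the Shapley interaction index \citep{gra97} of $T$ in $\mu_x$:
\[
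I^v_x(T)=\sum_{S\subseteq N\setminus T}
\frac{(n-|S|-|T|)!\,|S|!}{(n-|T|+1)!}\,\Delta_Tv(x+1_S).
\]
For a singleton it is the Shapley value of $\mu_x$, and we call it the
\emph{local importance index}. By Proposition~6 of \citet{rigrla18}, their index
is $I^v_{\mathrm{s}}(T)=\sum_xI^v_x(T)$.

\begin{definition}
For $t\geq1$, $\cK_t$ is the space of games $v\in\cG(L)$ such that $I^v_x(T)=0$
for all cells $x$ and all $T$ with $1\leq|T|\leq t$. We denote by $\tau(n,k)$ the
least $t$ such that $\cK_t=\{0\}$.
\end{definition}

Two games have the same local indices up to order $t$ if and only if their
difference is in $\cK_t$.

\begin{remark}
Considering only $k$-ary capacities would not change $\tau(n,k)$. If $g\in\cK_t$,
efficiency of the Shapley value gives $g(x+1_N)=g(x)$ for every cell, so
$g(k_N)=0$. Hence $v+\eta g$ is a $k$-ary capacity whenever $v$ is a strictly
increasing one and $|\eta|$ is small.
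\end{remark}

\subsection{Polynomials acting on games}

Let $M$ be a finite set of criteria, with two variables $w_i,z_i$ for each
$i\in M$. A \emph{form of degree} $\bm\in\mathbb{Z}^M$ is a complex polynomial
which is homogeneous of degree $m_i$ in $(w_i,z_i)$ for each $i$. These forms make
up a space $R_\bm$, which is zero if some $m_i$ is negative. We write
$\1=(1,\ldots,1)$, $w^S=\prod_{i\in S}w_i$, and similarly for other letters.

We identify a complex function $v$ on the box $\prod_i\{0,\ldots,m_i\}$ with the
linear functional on $R_\bm$ given by
\[
\Big\langle v,\prod_iz_i^{x_i}w_i^{m_i-x_i}\Big\rangle=v(x).
\]
For $f\in R_\be$, let $fv$ be the functional $f'\mapsto\langle v,ff'\rangle$ on
$R_{\bm-\be}$. Thus $w_iv$ is the restriction of $v$ to $x_i<m_i$, and
$(z_iv)(x)=v(x+1_i)$. We say that $f$ \emph{kills} $v$ if $fv=0$. In this case
every multiple of $f$ kills $v$, and $f$ kills $f'v$ for every form $f'$.

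Fixing the coordinates in a set $S$ amounts to applying a monomial. This gives
the following fact.
\begin{quote}
\textbf{(F)} Suppose that $f$ involves only the variables of $S$ and that
$fv\neq0$. Then $f$ has a multiple $\Xi$, in the same variables and of degree
$m_i$ for each $i\in S$, such that $\Xi v\neq0$.
\end{quote}
We regard such a $\Xi v$ as a function of the coordinates in $M\setminus S$.

Put $y_i=z_i-w_i$, so that $y_iv=\Delta_iv$, and put
$q_i(p)=(1-p)w_i+pz_i=w_i+py_i$. For $T\subseteq M$, possibly empty, define the
following forms of degree $\1$:
\[
Q^M_T(p)=y^T\prod_{j\in M\setminus T}q_j(p),\qquad P^M_T=\int_0^1Q^M_T(p)\,dp .
\]
Since $\int_0^1p^a(1-p)^b\,dp=a!\,b!/(a+b+1)!$, we have
\begin{equation}\label{eq:owen}
I^v_x(T)=(P^N_Tv)(x)\qquad(T\neq\emptyset).
\end{equation}
This is the diagonal formula of \citet{owe72}, extended to interactions by
\citet{grmaro00}, written in every cell at once.

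\subsection{Three facts from algebraic geometry}

Zeros of forms are taken in $X_M=(\mathbb{P}^1_{\mathbb{C}})^M$, that is, among
the complex points with $(w_i,z_i)\neq(0,0)$ for all $i$. We use three standard
results.

\begin{quote}
\textbf{(A1)} The graded ring $\mathcal{S}=\bigoplus_{m\geq0}R_{m\1}$ is
Cohen--Macaulay of dimension $|M|+1$ \citep{hoc72}. Consequently, $|M|+1$ forms of
degree $\1$ without common zero are a regular sequence in $\mathcal{S}$, in any
order \citep[see][Chapters 2 and 6]{brhe98}.
\end{quote}

\begin{quote}
\textbf{(A2)} The line bundle $\cO(\bm)$ on $X_M$ has $H^0(\cO(\bm))=R_\bm$.
Moreover, $H^j(\cO(\bm))=0$ unless exactly $j$ of the $m_i$ are at most $-2$. This
follows from the cohomology of $\mathbb{P}^1$ \citep[Theorem III.5.1]{har77} and
the K\"unneth formula.
\end{quote}

\begin{quote}
\textbf{(A3)} Let $f_i$ be finitely many forms, of degrees $\be_i$, without common
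zero. Then the Koszul complex with terms
$K_l=\bigoplus_{|J|=l}\cO(\bm-\sum_{i\in J}\be_i)$ is exact. If $H^{l-1}(K_l)=0$
for all $l\geq2$, then $R_\bm=\sum_if_iR_{\bm-\be_i}$
\citep[see][Appendix B]{laz04}.
\end{quote}

\section{Games that indices do not separate}\label{sec:prev}

\subsection{Classical games}

For $k=1$ there is a single cell. The space $\cK_1$ is then the null space of the
Shapley value, of dimension $2^n-n-1$. \citet{klwe85} decomposed it under the
symmetric group, and \citet{fagr16} studied it by means of bases and linear
transforms. The interaction indices of all orders are an invertible transform of
the game \citep{gra97}, so none of them can be omitted and $\tau(n,1)=n$.
\citet{amdegi03} showed that the games annihilated by all semivalues are spanned
by certain $\{-1,0,1\}$-valued games; see also \citet{fri26a}.

\subsection{Multichoice games}

The closest work is that of \citet{fri26b}, who studies the information carried
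by the anonymous linear values of a multichoice game. These values assign payoffs
to players or to player--level pairs. A local index is attached to a cell, that
is, to a whole profile of levels, so the question considered here is different.
Our example in Section~\ref{sec:low} uses antisymmetry, which is also the source
of the invisible games in the works above. We know of no earlier result on
$\dim\cK_1$ or on $\tau(n,k)$ for $k\geq2$.

Two ideas come from algebra. Counting through the Cohen--Macaulay property of a
semigroup ring, as we do in Section~\ref{sec:imp}, is the method of \citet{kou76}.
Describing coincidences among coordinates by Vandermonde products, as we do in
Section~\ref{sec:up}, goes back to \citet{lili81} and to Kleitman and Lov\'asz
\citep[see][]{lov94}.

\section{The kernel of the local importance indices}\label{sec:imp}

A \emph{descent} of a permutation $\sigma$ of $N$ is an index $i<n$ with
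$\sigma(i)>\sigma(i+1)$. The Eulerian number $E(n,d)$ counts the permutations with
$d$ descents.

\begin{theorem}\label{th:euler}
For all $n\geq2$ and $k\geq1$,
\[
\dim\cK_1=\sum_{d=1}^kE(n,d).
\]
In particular $\cK_1\neq\{0\}$, and $\dim\cK_1=n!-1$ for all $k\geq n-1$.
\end{theorem}

The proof rests on the following property of the Shapley weights.

\begin{lemma}\label{lem:zero}
For every finite set $M$, the forms $P^M_\emptyset$ and $P^M_j$, $j\in M$, have no
common zero.
\end{lemma}

\begin{proof}[\bf Proof]
Suppose that they all vanish at a point of $X_M$, and evaluate everything at this
point. If $y_j=0$, then $q_j(p)$ is a nonzero constant. Otherwise
$q_j(p)=y_j(p-r_j)$ for some $r_j\in\mathbb{C}$. Hence $q=\prod_jq_j$ is a nonzero
polynomial in $p$. Let $d$ be the number of its distinct roots, let $H$ be the
monic polynomial having each of them as a simple root, and put $q_0=q/H$. For a
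polynomial $\pi$, set
\[
\Lambda(\pi)=\int_0^1q_0(p)\pi(p)\,dp.
\]
We have $P^M_\emptyset=\Lambda(H)$, and $P^M_j=\Lambda(H/(p-r_j))$ when
$y_j\neq0$. The polynomials $H$ and $H/(p-r_j)$ span all polynomials of degree at
most $d$, so $\Lambda$ vanishes on these.

Now let $e\geq0$. Since $q_0$ divides both $q$ and $q'$, we can write
\[
\big(p^{e+1}(1-p)q\big)'=q_0\pi_e,
\]
where $\pi_e$ is a polynomial of degree exactly $d+1+e$. Integration gives
$\Lambda(\pi_e)=0$. Therefore $\Lambda$ vanishes on every polynomial. Taking for
$\pi$ the conjugate of $q_0$ yields $\int_0^1|q_0|^2=0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:euler}]
Take $M=N$. By a classical identity \citep[Section 1.4]{sta12}, the Hilbert series
of $\mathcal{S}$ is
\[
\sum_{m\geq0}(m+1)^ns^m=\frac{\sum_dE(n,d)s^d}{(1-s)^{n+1}}.
\]
By Lemma~\ref{lem:zero} and (A1), the forms $P^N_1,\ldots,P^N_n$ are a regular
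sequence. Dividing by each of them multiplies the Hilbert series by $1-s$. Hence
$\mathcal{S}/(P^N_1,\ldots,P^N_n)$ has Hilbert series $\sum_dE(n,d)s^d/(1-s)$, and
its component of degree $k$ has dimension $\sum_{d=0}^kE(n,d)$.

The dual of this component is the space of complex functions on $L$ killed by all
the $P^N_i$. By \eqref{eq:owen}, these are the functions whose local importance
indices vanish. The equations are real, so the real solutions have the same
dimension. The constants are solutions, so the condition $v(0_N)=0$ removes exactly
one dimension. Since $E(n,0)=1$, the formula follows.
\end{proof}

\begin{remark}
Gaussian quadrature provides explicit elements of $\cK_1$. Let $n=2d$, and let
$r_1,\ldots,r_d$ be the zeros of the Legendre polynomial $H$ of degree $d$ on
$[0,1]$. Then, for every $k$, the game
\[
v(x)=\prod_{a=1}^d\Big(1-\frac1{r_a}\Big)^{x_{2a-1}+x_{2a}}-1
\]
belongs to $\cK_1$. Indeed, each local importance index is a multiple of some
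$\int_0^1H\cdot H/(p-r_a)\,dp$, which is zero by orthogonality.
\end{remark}

\section{A lower bound on the order of interaction}\label{sec:low}

\begin{theorem}\label{th:lower}
Let $t\geq1$ and $n\geq(k+1)(t+1)$. There exist two distinct $\{0,1\}$-valued
$k$-ary capacities $v_+$ and $v_-$ such that $I^{v_+}_x(T)=I^{v_-}_x(T)$ for all
cells $x$ and all $T$ with $1\leq|T|\leq t$. If $k\geq2$, they also satisfy
$I^{v_+}_{\mathrm{s}}(T)=I^{v_-}_{\mathrm{s}}(T)$ for every nonempty
$T\subseteq N$.
\end{theorem}

\begin{proof}[\bf Proof]
Choose disjoint sets $S_0,\ldots,S_t$ of $k+1$ criteria each, and let $U$ be their
union. If $x_{S_l}$ is a permutation of $(0,\ldots,k)$, let
$\operatorname{sgn}(x_{S_l})$ be its sign. Otherwise let
$\operatorname{sgn}(x_{S_l})=0$. Put
\[
g(x)=\prod_{l=0}^t\operatorname{sgn}(x_{S_l}).
\]
Let $x$ be a cell and $1\leq|T|\leq t$. Some $S_l$ is disjoint from $T$. The
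coordinates of a cell take at most $k$ values, so $x_i=x_j$ for two distinct
$i,j\in S_l$. Exchanging $i$ and $j$ fixes $x$ and $T$, and changes $g$ into $-g$.
Hence $I^g_x(T)=0$.

Put $\rho(x)=\sum_{i\in U}x_i$ and $c=(t+1)k(k+1)/2$. Note that $g(x)=0$ unless
$\rho(x)=c$. Define $v_\pm(x)=1$ if $\rho(x)>c$ or $g(x)=\pm1$, and $v_\pm(x)=0$
otherwise. If $x\leq x'$, then either $x_U=x'_U$ or $\rho(x)<\rho(x')$, so both
functions are nondecreasing. They vanish at $0_N$ and equal $1$ at $k_N$. Finally
$v_+-v_-=g\neq0$, which proves the first claim.

The number $I^g_{\mathrm{s}}(T)$ is a linear combination of the sums
$\sum_xg(x+1_A)$, where $A\subseteq N$ and $x$ runs over all cells. If $k\geq2$,
two elements of $S_0$ are both inside or both outside $A$. Exchanging them shows
that each such sum is zero.
\end{proof}

\section{Recovery from local interaction indices}\label{sec:up}

We now show that, for $t\geq2$, no example can have $kt$ criteria or fewer.

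\begin{theorem}\label{th:upper}
If $t\geq2$ and $n\leq kt$, then $\cK_t=\{0\}$.
\end{theorem}

The proof removes criteria by groups. Each removal costs one order of interaction,
but it produces new equations, in which the integral in \eqref{eq:owen} carries a
polynomial weight. The next definition keeps track of both effects.

\begin{definition}
Let $t,u\geq0$. A function on $\{0,\ldots,h\}^M$ is \emph{$(t,u)$-silent} if it is
killed by
\begin{equation}\label{eq:silent}
\int_0^1\pi(p)\,Q^M_T(p)\,dp
\end{equation}
for all polynomials $\pi$ of degree at most $u$ and all $T\subseteq M$ with
$|T|\leq t$, including $T=\emptyset$.
\end{definition}

For a set $S$ of criteria and $\eps\in\{0,1\}$, put
\[
[ij]=y_iw_j-y_jw_i=z_iw_j-z_jw_i,\qquad
V_S=\prod_{\substack{i,j\in S\\ i<j}}[ij],\qquad
W^\eps_S=(y^S)^\eps\,V_S .
\]
The form $W^\eps_S$ has degree $|S|-1+\eps$ in each criterion of $S$. We need three
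lemmas. The first one describes a removal.

\begin{lemma}\label{lem:remove}
Let $t\geq1$, and let $v$ be a function on $\{0,\ldots,h\}^M$ killed by
\eqref{eq:silent} whenever $\deg\pi\leq u$ and $1\leq|T|\leq t$. Let $S\subseteq M$
and $\eps\in\{0,1\}$ satisfy $\delta:=|S|-2+\eps\geq0$. Let $\Xi$ be a multiple of
$W^\eps_S$, in the variables of $S$, of degree $h$ in each criterion of $S$. Then
the function $\Xi v$ on $\{0,\ldots,h\}^{M\setminus S}$ is
$(t-1,u+\delta)$-silent.
\end{lemma}

\begin{proof}[\bf Proof]
Set $y_i=1$ and $w_i=-r_i$ for $i\in S$, so that $q_i(p)=p-r_i$ and
$[ij]=r_i-r_j$. For $0\leq l\leq\delta$, Lagrange interpolation at the $r_a$ gives
\[
p^lV_S=\sum_{a\in S}\pm\,r_a^l\,V_{S\setminus a}\prod_{j\in S\setminus a}(p-r_j).
\]
Each coefficient $r_a^lV_{S\setminus a}$ has degree at most $\delta$ in every
variable. Homogenizing the identity to degree $\delta+1$ in each criterion of $S$,
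we get
\[
p^lW^\eps_S=\sum_{a\in S}\xi_a\,Q^S_a(p),
\]
where the forms $\xi_a$ do not depend on $p$. Hence, for $T\subseteq M\setminus S$
with $|T|\leq t-1$ and for $0\leq l'\leq u$,
\[
W^\eps_S\int_0^1p^{l+l'}Q^{M\setminus S}_T(p)\,dp
=\sum_{a\in S}\xi_a\int_0^1p^{l'}Q^M_{T\cup a}(p)\,dp .
\]
The right-hand side kills $v$, and $l+l'$ takes all values from $0$ to $u+\delta$.
\end{proof}

The second lemma finds a large group whose removal leaves a nonzero function. For
a binary form $\gamma(w,z)$, we write $\gamma_j=\gamma(w_j,z_j)$, and $y$ stands
for $z-w$.

\begin{lemma}\label{lem:key}
Let $m\geq0$, and let $g$ be a nonzero function on $\{0,\ldots,m\}^A$ killed by a
family of forms of degree $\1$ without common zero. Let $\gamma$ be a nonzero
binary form of degree $e\geq0$, and let $d\geq0$ satisfy $2d-2+e\leq m$. Then there
is a set $S\subseteq A$ with $|S|=d$ and $\gamma^SV_S\,g\neq0$.
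\end{lemma}

\begin{proof}[\bf Proof]
Choose $S\subseteq A$ of largest size $s$ such that $G:=\gamma^SV_S\,g\neq0$; the
empty set has this property. All subsets of $S$ have it too, so it suffices to
prove $s\geq d$. Suppose that $s\leq d-1$. Then
\begin{equation}\label{eq:room}
m\geq2s+e .
\end{equation}
The function $G$ is a functional on $R_\bm$, where $m_a=m-s+1-e$ for $a\in S$ and
$m_j=m$ for $j\notin S$. By maximality of $S$, it is killed by the forms
\[
\beta_j=\gamma_j\prod_{a\in S}[aj],\qquad j\in A\setminus S .
\]
The form $\beta_j$ has degree $1$ in each $a\in S$, degree $s+e$ in $j$, and degree
$0$ in the other criteria.

Once the coordinates in $S$ are fixed, $\beta_j$ is a nonzero binary form in
$(w_j,z_j)$. The common zero set $Y\subseteq X_A$ of the $\beta_j$ therefore has
dimension at most $s$. Since the given family has no common zero, a general linear
combination of its members lowers the dimension of any prescribed nonempty closed
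set. Thus there are $s+1$ combinations $f_0,\ldots,f_s$ without common zero on $Y$.
They have degree $\1$ and kill $G$.

Consider the Koszul complex of the $f_i$ and the $\beta_j$ together, and a summand
of $K_l$. Its degree in a criterion $j\notin S$ is at least $m-(s+1)-(s+e)$, which
is at least $-1$ by \eqref{eq:room}. Its degree in every $a\in S$ equals
$m-s+1-e-l$. By (A2), $H^{l-1}(K_l)\neq0$ with $l\geq2$ would require both $l-1=s$
and $m-s+1-e-l\leq-2$. This would give $m-2s-e\leq-2$, contrary to
\eqref{eq:room}.

By (A3), $R_\bm$ is spanned by multiples of the $f_i$ and the $\beta_j$. Hence
$G=0$, a contradiction.
\end{proof}

The third lemma iterates the removals. Its hypotheses ensure that the polynomial
in $p$ obtained at the end is not identically zero.

\begin{lemma}\label{lem:count}
Let $h\geq1$, and let $v$ be a $(t,u)$-silent function on $\{0,\ldots,h\}^M$.
Suppose that $M$ is the disjoint union of sets $A,B,C$ with
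$|C|\leq t\leq|B|+|C|$, and that
\begin{enumerate}
\item[(i)] $w_bv=0$ for all $b\in B$;
\item[(ii)] $w^Av\neq0$;
\item[(iii)] $w_cw^Av=0$ for all $c\in C$.
\end{enumerate}
Then $|A|+|C|\geq ht+u+1$.
\end{lemma}

\begin{proof}[\bf Proof]
By (i) and (iii), $w^Av$ vanishes unless $x_a=h$ for all $a\in B\cup C$. Let $g$ be
its restriction to these points. By (ii), $g$ is a nonzero function on
$\{0,\ldots,h-1\}^A$. For a form $f$, let $f^\circ$ be obtained by setting $w_a=0$
and $z_a=1$ for all $a\in B\cup C$. If $f$ has degree at most $h$ in each of these
criteria, then
\begin{equation}\label{eq:circ}
f\,w^Av=0\iff f^\circ g=0 .
\end{equation}

We use induction on $t$. If $t=0$, then $C=\emptyset$, and (i) gives
\[
Q^M_\emptyset(p)v=p^{|B|}F(p),\qquad\text{where }F(p)=z^BQ^A_\emptyset(p)v .
\]
By \eqref{eq:circ}, $F(0)=z^Bw^Av\neq0$. So some coordinate $\varphi$ of $F$ is a
nonzero polynomial in $p$, of degree at most $|A|$. If $|A|\leq u$, we may take for
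$\pi$ the conjugate of $\varphi$ in \eqref{eq:silent}. This gives
$\int_0^1p^{|B|}|\varphi|^2=0$, which is impossible. Hence $|A|\geq u+1$.

Let $t\geq1$. By \eqref{eq:circ}, $g$ is killed by the forms
$(P^M_\emptyset)^\circ$ and $(P^M_j)^\circ$, $j\in M$. By Lemma~\ref{lem:zero},
these have no common zero in $X_A$. So Lemma~\ref{lem:key} applies to $g$, with
$m=h-1$. Observe also that, for $S\subseteq A$ and $a\notin A$,
\begin{equation}\label{eq:mod}
W^\eps_{S\cup a}\equiv\pm\,z_a^{|S|+\eps}\,w^S\,W^\eps_S\pmod{w_a}.
\end{equation}

\emph{Case 1: $C\neq\emptyset$.} Choose $a\in C$, and write $h=2d+\eps$ with
$\eps\in\{0,1\}$. Lemma~\ref{lem:key} with $\gamma=wy^\eps$ gives $S\subseteq A$
with $|S|=d$ and $w^SW^\eps_S\,g\neq0$. Since $d+\eps\leq h$, \eqref{eq:circ} and
\eqref{eq:mod} give
\[
\big(w^SW^\eps_{S\cup a}\big)\,w^{A\setminus S}v=W^\eps_{S\cup a}\,w^Av\neq0 .
\]

\emph{Case 2: $C=\emptyset$.} Then $B\neq\emptyset$. Choose $a\in B$, and write
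$h=2d-1+\eps$ with $d\geq1$ and $\eps\in\{0,1\}$. Lemma~\ref{lem:key} with
$\gamma=y^\eps$ gives $S\subseteq A$ with $|S|=d$ and $W^\eps_S\,g\neq0$. Again
$d+\eps\leq h$, so (i), \eqref{eq:mod} and \eqref{eq:circ} give
\[
W^\eps_{S\cup a}\,w^{A\setminus S}v=\pm\,z_a^{d+\eps}\,W^\eps_S\,w^Av\neq0 .
\]

In both cases, (F) provides a multiple $\Xi$ of $W^\eps_{S\cup a}$, in the
variables of $S\cup a$ and of degree $h$ in each of these criteria, such that
$\Xi\,w^{A\setminus S}v\neq0$. In Case~1 we take $\Xi$ to be a multiple of
$w^SW^\eps_{S\cup a}$. Since $d+\eps\geq1$ in both cases, Lemma~\ref{lem:remove}
shows that $v'=\Xi v$ is $(t-1,u+d-1+\eps)$-silent.

Put $A'=A\setminus S$, $B'=B\setminus a$ and $C'=C\setminus a$. Then
$|C'|\leq t-1\leq|B'|+|C'|$, and $v'$ satisfies (i) and (ii) for these sets.
Condition (iii) holds in Case~1 because $w^S$ divides $\Xi$, and it is void in
Case~2. The induction hypothesis gives
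\[
|A'|+|C'|\geq h(t-1)+u+d+\eps .
\]
To obtain $|A|+|C|$, we add $d+1$ in Case~1 and $d$ in Case~2. In both cases the
right-hand side becomes $ht+u+1$.
\end{proof}

Integration by parts now allows us to dispense with the sets $A,B,C$.

\begin{proposition}\label{prop:silent}
Let $t\geq0$ and $1\leq u\leq k-1$. If there is a nonzero $(t,u)$-silent function
on $\{0,\ldots,k\}^M$, then $|M|\geq kt+u+1$.
\end{proposition}

\begin{proof}[\bf Proof]
Let $v$ be such a function, and let $n_l(x)$ be the number of coordinates of $x$
equal to $l$. The derivative of $Q^M_T(p)$ is $\sum_{j\notin T}Q^M_{T\cup j}(p)$.
Therefore
\[
y^Tw^{M\setminus T}=Q^M_T(0)=\int_0^1Q^M_T(p)\,dp
-\sum_{j\notin T}\int_0^1(1-p)\,Q^M_{T\cup j}(p)\,dp .
\]
Since $u\geq1$, this form kills $v$ whenever $|T|\leq t-1$. So does
$z^Tw^{M\setminus T}$, because $z_i=y_i+w_i$. In other words,
\begin{equation}\label{eq:top}
v(x)\neq0\ \Longrightarrow\ n_k(x)\geq t .
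\end{equation}

Among the points with $v(x)\neq0$, choose $x^*$ for which
$(n_k(x),n_{k-1}(x),\ldots,n_1(x))$ is lexicographically least. If
$n_l(x^*)\geq t+1$ for all $l=1,\ldots,k$, then $|M|\geq kt+k\geq kt+u+1$, as
required. Otherwise, let $h\in\{1,\ldots,k\}$ be the largest level with
$n_h(x^*)\leq t$, and put
\[
A=\{j: x^*_j<h\},\qquad B=\{j: x^*_j>h\},\qquad C=\{j: x^*_j=h\}.
\]
Then $|B|\geq(k-h)t$ and $|C|\leq t$. By \eqref{eq:top}, $t\leq|B|+|C|$.

Restrict $v$ to the box
\[
\prod_{b\in B}\{x^*_b-h,\ldots,x^*_b\}\times\{0,\ldots,h\}^{A\cup C},
\]
and identify this box with $\{0,\ldots,h\}^M$ by translation. The restriction is
obtained by applying a monomial to $v$, so it is $(t,u)$-silent. We check the three
conditions of Lemma~\ref{lem:count}.

Let $x$ be a point of the box with $x_B\neq x^*_B$, and let $l$ be the largest value
of $x^*_b$ among the $b\in B$ with $x_b<x^*_b$. Then $n_{l'}(x)=n_{l'}(x^*)$ for
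$l'>l$, and $n_l(x)<n_l(x^*)$. Hence $v(x)=0$, which is (i). Condition (ii) holds
because $v(x^*)\neq0$. Finally, let $x$ be a point of the box with $x_B=x^*_B$ and
with $x_j<h$ for all $j\in A\cup c$, where $c\in C$. Then $n_l(x)=n_l(x^*)$ for
$l>h$, and $n_h(x)<n_h(x^*)$. Hence $v(x)=0$, which together with (i) gives (iii).

Lemma~\ref{lem:count} yields $|M|\geq(k-h)t+ht+u+1=kt+u+1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:upper}]
Let $t\geq2$, and let $v\in\cK_t$ be nonzero. We show that $n\geq kt+1$.

Since $v(0_N)=0$, the game is not constant, so $y_iv\neq0$ for some $i$. By (F),
there is a form $\xi$ in $(w_i,z_i)$ such that $g=\xi y_iv$ is a nonzero function on
$\{0,\ldots,k\}^{N\setminus i}$. The forms
\[
P^N_i=y_iP^{N\setminus i}_\emptyset\qquad\text{and}\qquad
P^N_{ij}=y_iP^{N\setminus i}_j\quad(j\neq i)
\]
kill $v$, because $t\geq2$. Hence $g$ is killed by $P^{N\setminus i}_\emptyset$ and
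by all the $P^{N\setminus i}_j$.

Write $k=2d-2+\eps$ with $\eps\in\{0,1\}$, so that $d-2+\eps=k-d\geq0$.
Lemmas~\ref{lem:zero} and~\ref{lem:key}, with $\gamma=y^\eps$, give a set $S$ of
size $d$ such that $W^\eps_Sg\neq0$. Then $W^\eps_Sv\neq0$ as well. By (F) and
Lemma~\ref{lem:remove}, there is a nonzero $(t-1,k-d)$-silent function on $n-d$
criteria.

If $k\geq3$, then $1\leq k-d\leq k-1$, and Proposition~\ref{prop:silent} gives
\[
n-d\geq k(t-1)+(k-d)+1,
\]
that is, $n\geq kt+1$.

If $k\leq2$, then $d=k$. By Lemmas~\ref{lem:zero}, \ref{lem:key}
and~\ref{lem:remove}, the same step turns any nonzero $(t',0)$-silent function with
$t'\geq1$ into a nonzero $(t'-1,0)$-silent function with $k$ fewer criteria. After
$t-1$ further steps, we have a nonzero $(0,0)$-silent function on $n-kt$ criteria.
This set of criteria cannot be empty, since $P^\emptyset_\emptyset=1$. Hence
$n\geq kt+1$.
\end{proof}

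\begin{corollary}
The bounds \eqref{eq:tau} hold for all $n\geq2$ and $k\geq1$. In particular,
$\tau(n,k)=2$ for $2\leq n\leq2k$, and the two bounds differ by at most $2$
whenever $n\leq k(k+1)$.
\end{corollary}

\begin{proof}[\bf Proof]
Theorem~\ref{th:euler} gives $\tau(n,k)\geq2$. Theorem~\ref{th:lower} gives
$\cK_t\neq\{0\}$ for $1\leq t\leq\lfloor n/(k+1)\rfloor-1$, and
Theorem~\ref{th:upper} gives the upper bound. For the last claim, note that
$n/k-n/(k+1)\leq1$ when $n\leq k(k+1)$.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} is not a consequence of the number of equations alone. The
local Banzhaf interaction indices $(Q^N_T(1/2)v)(x)$ are equally numerous. For the
game $v(x)=(-1)^{x_1+\cdots+x_n}-1$, they vanish in every cell for every nonempty
$T\neq N$. With Banzhaf weights, order $n$ is thus needed however fine the grid
is, whereas with Shapley weights order $2$ suffices as soon as $k\geq n/2$.
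\end{remark}

\begin{thebibliography}{99}

\bibitem[Amer et~al.(2003)]{amdegi03}
R.~Amer, J.~Derks, and J.~M. Gim\'enez.
\newblock On cooperative games, inseparable by semivalues.
\newblock \emph{International Journal of Game Theory}, 32:181--188, 2003.

\bibitem[Bruns and Herzog(1998)]{brhe98}
W.~Bruns and J.~Herzog.
\newblock \emph{Cohen--Macaulay Rings}.
\newblock Cambridge University Press, revised edition, 1998.

\bibitem[Faigle and Grabisch(2016)]{fagr16}
U.~Faigle and M.~Grabisch.
\newblock Bases and linear transforms of TU-games and cooperation systems.
\newblock \emph{International Journal of Game Theory}, 45:875--892, 2016.

\bibitem[Fried(2026a)]{fri26a}
M.~Fried.
\newblock What semivalues cannot see: the information content of anonymous
marginal values.
\newblock arXiv:2607.07013, 2026.

\bibitem[Fried(2026b)]{fri26b}
M.~Fried.
\newblock What multichoice values cannot see: the information content of anonymous
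values for games with graded participation.
\newblock arXiv:2608.01527, 2026.

\bibitem[Grabisch(1997)]{gra97}
M.~Grabisch.
\newblock $k$-order additive discrete fuzzy measures and their representation.
\newblock \emph{Fuzzy Sets and Systems}, 92:167--189, 1997.

\bibitem[Grabisch et~al.(2000)]{grmaro00}
M.~Grabisch, J.-L. Marichal, and M.~Roubens.
\newblock Equivalent representations of set functions.
\newblock \emph{Mathematics of Operations Research}, 25:157--178, 2000.

\bibitem[Hartshorne(1977)]{har77}
R.~Hartshorne.
\newblock \emph{Algebraic Geometry}.
\newblock Springer, 1977.

\bibitem[Hochster(1972)]{hoc72}
M.~Hochster.
\newblock Rings of invariants of tori, Cohen--Macaulay rings generated by
monomials, and polytopes.
\newblock \emph{Annals of Mathematics}, 96:318--337, 1972.

\bibitem[Hsiao and Raghavan(1993)]{hsra93}
C.~R. Hsiao and T.~E.~S. Raghavan.
\newblock Shapley value for multichoice cooperative games, I.
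\newblock \emph{Games and Economic Behavior}, 5:240--256, 1993.

\bibitem[Kleinberg and Weiss(1985)]{klwe85}
N.~L. Kleinberg and J.~H. Weiss.
\newblock Equivalent $n$-person games and the null space of the Shapley value.
\newblock \emph{Mathematics of Operations Research}, 10:233--243, 1985.

\bibitem[Kouchnirenko(1976)]{kou76}
A.~G. Kouchnirenko.
\newblock Poly\`edres de Newton et nombres de Milnor.
\newblock \emph{Inventiones Mathematicae}, 32:1--31, 1976.

\bibitem[Lazarsfeld(2004)]{laz04}
R.~Lazarsfeld.
\newblock \emph{Positivity in Algebraic Geometry I}.
\newblock Springer, 2004.

\bibitem[Li and Li(1981)]{lili81}
S.-Y.~R. Li and W.-C.~W. Li.
\newblock Independence numbers of graphs and generators of ideals.
\newblock \emph{Combinatorica}, 1:55--61, 1981.

\bibitem[Lov\'asz(1994)]{lov94}
L.~Lov\'asz.
\newblock Stable sets and polynomials.
\newblock \emph{Discrete Mathematics}, 124:137--153, 1994.

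\bibitem[Owen(1972)]{owe72}
G.~Owen.
\newblock Multilinear extensions of games.
\newblock \emph{Management Science}, 18:64--79, 1972.

\bibitem[Ridaoui et~al.(2018)]{rigrla18}
M.~Ridaoui, M.~Grabisch, and Ch. Labreuche.
\newblock An interaction index for multichoice games.
\newblock arXiv:1803.07541, 2018.

\bibitem[Ridaoui et~al.(2020)]{rigrla20}
M.~Ridaoui, M.~Grabisch, and Ch. Labreuche.
\newblock Interaction indices for multichoice games.
\newblock \emph{Fuzzy Sets and Systems}, 383, 2020.

\bibitem[Stanley(2012)]{sta12}
R.~P. Stanley.
\newblock \emph{Enumerative Combinatorics}, volume~1.
\newblock Cambridge University Press, second edition, 2012.

\end{thebibliography}

\end{document}
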